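\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\walks}{\operatorname{Walks}}
\newcommand{\src}{\operatorname{src}}
\newcommand{\tgt}{\operatorname{tgt}}
\newcommand{\problembox}[3]{\par\medskip\noindent
  \fbox{\parbox{0.97\columnwidth}{\textbf{#1}\\[0.05in]
  \textbf{Input:} #2\\ \textbf{Output:} #3}}\par\medskip}

\begin{document}
\title{A Short Proof That Optimal Sensor Deception Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit the minimum-cost sensor deception problem of Rahmani, Ahadi, and Fu,
in which an agent relabels the events of a monitoring system so that each tour it
intends to take is reported as an allowed tour. Their main theorem states that
this problem is NP-hard. We give a short proof by reduction from graph
3-coloring, in which the relabeling itself is the coloring. The proof needs only
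unit costs and a fixed itinerary of six walks of length two, and it shows that
deciding whether any deceptive relabeling exists is already NP-hard. We also give
a small instance on which the original reduction, from directed multi-cut, does
not preserve the answer. The new proof therefore repairs the argument as well as
shortening it.
\end{abstract}

\section{Introduction}

A monitoring system often knows how an agent has moved only through the events
that its sensors report. Yu and LaValle~\cite{yu2010cyber} asked how such a
record can be used to test an agent's account of where it has been. Rahmani,
Shell, and O'Kane~\cite{rahmani2021sensor} asked how few sensors suffice to detect
every departure from a declared itinerary, and proved the decision version
NP-complete by reduction from set cover.

In both problems the sensors are trusted. Rahmani, Ahadi, and
Fu~\cite{rahmani2023deception} considered an agent that tampers with them before
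it moves, for instance by rewiring the sensor of one door to report a different
door. Each change has a price, and the agent seeks the cheapest set of changes
under which all of its intended tours look allowed. They called this problem
\emph{minimum-cost sensor deception} (MCSD). Their main theorem is that its
decision version is NP-hard~\cite[Theorem~1]{rahmani2023deception}.

In this paper, we give a short proof of that theorem. To see the idea, take a
graph and imagine two rooms joined by many doors, one for each vertex of the graph
and three more numbered $1$, $2$, and $3$. A visitor is allowed to leave by a
numbered door and return by a different numbered door. The agent wants to be able
to leave by door $u$ and return by door $v$ whenever $u$ and $v$ are adjacent. To
go unnoticed, it must make the sensors of adjacent vertices report different
numbers from $\{1,2,3\}$. That is, it must 3-color the graph.

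The only earlier argument for the theorem that we know of is the
original~\cite{rahmani2023deception}. It reduces directed multi-cut to a connected
variant, doubles every edge of the input graph, and builds two automata from three
copies of that graph per source-target pair. Our proof has no intermediate
problem, and its automata merely list words of length two. The original reduction
also has a gap, which we explain in Section~\ref{sec:case}. In later work,
Rahmani, Ghosh, and Hasnayeen~\cite{rahmani2025stochastic} reduced knapsack to a
sensor alteration problem in stochastic environments. Their reduction encodes item
values as transition probabilities, which MCSD does not have.

The ideas we use are classical. The view of a 3-coloring as a map that sends edges
to edges of a triangle is standard in the theory of graph homomorphisms; see Hell
and Ne\v{s}et\v{r}il~\cite{hell1990}. Ehrenfeucht and
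Rozenberg~\cite{ehrenfeucht1979} proved NP-completeness for the related problem of
finding a homomorphism between two words. In robotics, O'Kane and
Shell~\cite{okane2017} reduced 3-coloring to filter minimization, and Zhang and
Shell~\cite{zhang2024} reduced it to a minimization problem for event sensors,
creating one observation per vertex as we do. Our contribution is to notice that a
deceptive alteration for tours of length two can be made to be exactly such a
graph homomorphism. The only outside fact that the proof uses is the NP-hardness
of 3-coloring.

Section~\ref{sec:defn} recalls the model. Section~\ref{sec:hard} proves the
theorem and then gives a variant in which every instance is feasible.
Section~\ref{sec:case} examines the multi-cut reduction on a small instance.

\section{Preliminaries and Problem Formulation}
\label{sec:defn}

The model and the problem are those of~\cite{rahmani2023deception}.

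\subsection{Modeling the environment}

\begin{definition}[World graph]
A \emph{world graph} $\mathcal{G}=(V,E,\src,\tgt,v_0,S,\mathbb{Y},\mathcal{O})$
consists of (1) a finite directed multigraph $(V,E)$, where edge $e$ leads from
$\src(e)$ to $\tgt(e)$, (2) a start vertex $v_0\in V$, (3) a nonempty finite set
$S$ of sensors, (4) a family $\mathbb{Y}$ of pairwise disjoint sets of events, one
set per sensor, with union $Y$, and (5) a function $\mathcal{O}$ that labels each
edge $e$ with a nonempty set $\mathcal{O}(e)\subseteq Y$.
\end{definition}

Vertices stand for regions, edges for moves, and $\mathcal{O}(e)$ for the events
that the move $e$ sets off. A word $r=e_1\cdots e_n\in E^*$ is a \emph{walk} if it
starts at $v_0$ and each later edge starts where the previous one ends. We write
$\walks(\mathcal{G})$ for the set of walks. When the agent takes $r$, the system
sees the observation sequence
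$\mathcal{O}(r)=\mathcal{O}(e_1)\cdots\mathcal{O}(e_n)$.

\subsection{Problem Description}

Two deterministic finite automata (DFAs) over the alphabet $E$ are given. The
walks in the language $L(\mathcal{I})$ of the \emph{itinerary DFA} $\mathcal{I}$
are the allowed ones. The walks in the language $L(\mathcal{D})$ of the
\emph{deviation DFA} $\mathcal{D}$ are the ones the agent wants to take.

\begin{definition}[Certifying sensor set]
The set $S$ is \emph{certifying} for $\mathcal{I}$ if no walk in $L(\mathcal{I})$
has the same observation sequence as a walk outside $L(\mathcal{I})$.
\end{definition}

\begin{definition}[Sensor alteration]
A \emph{sensor alteration} is any map $A:Y\to Y$. Under $A$, an edge $e$ is
reported as $\mathcal{O}_A(e)=\{A(y)\mid y\in\mathcal{O}(e)\}$, and a walk
$r=e_1\cdots e_n$ as
$\mathcal{O}_A(r)=\mathcal{O}_A(e_1)\cdots\mathcal{O}_A(e_n)$. For a cost function
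$c:Y\times Y\to\mathbb{R}_{\geq 0}\cup\{\infty\}$, the cost of $A$ is
$C(A)=\sum_{y\in Y}c(y,A(y))$.
\end{definition}

By \emph{unit costs} we mean $c(y,y)=0$ and $c(y,y')=1$ for $y\neq y'$, so that
$C(A)$ counts the events that $A$ changes. Parts of~\cite{rahmani2023deception}
treat $\mathcal{O}_A(e)$ as a multiset. This makes no difference here, since each
edge we construct carries a single event.

\begin{definition}[Deceptive alteration]
\label{def:deceptive}
We call $A$ \emph{deceptive} if every
$r\in L(\mathcal{D})\cap\walks(\mathcal{G})$ satisfies
$\mathcal{O}_A(r)=\mathcal{O}(r')$ for some
$r'\in L(\mathcal{I})\cap\walks(\mathcal{G})$.
\end{definition}

\problembox{Problem: Minimum-cost sensor deception (MCSD)}
{$\mathcal{G}$, $\mathcal{I}$, $\mathcal{D}$, and $c$ as above, where $S$ is
certifying for $\mathcal{I}$.}
{A deceptive alteration of least cost, or `\textsc{Infeasible}' if there is none.}

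\section{Hardness of MCSD}
\label{sec:hard}

The theorem concerns the following decision version.

\problembox{Decision Problem: Minimum-cost sensor deception (MCSD-DEC)}
{An instance of MCSD and a budget $l\geq 0$.}
{Yes if some deceptive alteration costs at most $l$, and No otherwise.}

We reduce from a standard NP-complete problem~\cite{garey1976}.

\problembox{Decision Problem: Graph 3-coloring (3COL-DEC)}
{A simple undirected graph $G=(V',E')$.}
{Yes if $G$ has a \emph{3-coloring}, that is, a map $V'\to\{1,2,3\}$ that gives
adjacent vertices different values, and No otherwise.}

\begin{theorem}
\label{thm:hard}
MCSD-DEC is NP-hard. This holds even when costs are unit costs, each edge has its
own sensor with a single event, and the itinerary is a fixed set of six walks of
length two.
\end{theorem}

\begin{proof}
Let $G=(V',E')$ be an instance of 3COL-DEC, with $V'$ disjoint from $\{1,2,3\}$.
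Isolated vertices do not affect colorability, so assume there are none.

Put $Y=V'\cup\{1,2,3\}$. The world graph has one vertex $v_0$ and, for each
$y\in Y$, a sensor with event set $\{y\}$ and a loop $e_y$ with
$\mathcal{O}(e_y)=\{y\}$. Take unit costs, the budget $l=|Y|$, and DFAs with
\[
L(\mathcal{I})=\{e_ie_j\mid i,j\in\{1,2,3\},\ i\neq j\},\qquad
L(\mathcal{D})=\{e_ue_v\mid \{u,v\}\in E'\}.
\]
Each DFA needs only an initial state, one state for each possible first letter, an
accepting state, and a trap state, so the construction takes polynomial time.
Every word over $E$ is a walk, and different walks have different observation
sequences. Hence $S$ is certifying.

Every alteration $A$ is within the budget. It reports the walk $e_ue_v$ as
$\{A(u)\}\{A(v)\}$, so by Definition~\ref{def:deceptive} it is deceptive if and
only if
\begin{equation}
\label{eq:color}
A(u)\text{ and }A(v)\text{ are distinct elements of }\{1,2,3\}
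\text{ for all }\{u,v\}\in E'.
\end{equation}

($\Rightarrow$) A 3-coloring of $G$, extended by the identity on $\{1,2,3\}$,
satisfies~\eqref{eq:color}.

($\Leftarrow$) If $A$ satisfies~\eqref{eq:color}, then its restriction to $V'$ is
a 3-coloring, because every vertex lies on an edge.

Thus $G$ is 3-colorable exactly when the constructed instance has answer Yes.
\qed
\end{proof}

\begin{example}
Let $G$ have vertices $u_1,\dots,u_4$ and all edges except $\{u_1,u_4\}$. Altering
$u_1,u_2,u_3,u_4$ to $1,2,3,1$ is deceptive. For instance, $e_{u_2}e_{u_4}$ is
then mistaken for the allowed walk $e_2e_1$. If the missing edge is added, the
four events need four different images in $\{1,2,3\}$, and the instance becomes
infeasible.
\end{example}

The loops are only a convenience. To obtain the two rooms of the introduction, add
a vertex $v_1$ and replace each $e_y$ by two opposite edges between $v_0$ and
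$v_1$. Label both by $\{y\}$, and let the DFAs treat both as they treated $e_y$.
Exactly one edge with each label leaves each vertex, so walks still correspond
one-to-one to words over $Y$, and the proof is unchanged.

Since the budget played no role, the proof also rules out approximation.

\begin{corollary}
Deciding whether an MCSD instance has a deceptive alteration is NP-hard. Unless
$\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm returns a deceptive
alteration, of whatever cost, on every feasible instance.
\end{corollary}

\begin{proof}
The instance in Theorem~\ref{thm:hard} is feasible exactly when $G$ is
3-colorable. Given an algorithm as in the statement, we could decide 3COL-DEC by
running it on this instance up to its time bound and testing its output, if any,
against~\eqref{eq:color}.
\qed
\end{proof}

The reduction in~\cite{rahmani2023deception} aims at instances where deception is
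always possible and only its cost is in question. Changing the itinerary covers
this case too.

\begin{proposition}
MCSD-DEC is NP-hard on feasible instances with unit costs.
\end{proposition}

\begin{proof}
Given a graph $G=(V',E')$ and an integer $k\geq 0$, it is NP-complete to decide
whether $G$ has a \emph{vertex cover}, a set of vertices meeting every edge, of
size at most $k$~\cite{karp1972}. Repeat the construction of
Theorem~\ref{thm:hard} with $Y=V'\cup\{\star\}$ for a new event $\star$, with
$l=k$, and with
\[
L(\mathcal{I})=\{e_ye_{y'}\mid y=\star\text{ or }y'=\star\}.
\]
Now $A$ is deceptive if and only if $U_A=\{u\in V'\mid A(u)=\star\}$ is a vertex
cover.

($\Rightarrow$) For a vertex cover $U$, the alteration that sends $U$ to $\star$
and fixes all other events is deceptive and costs $|U|$. Taking $U=V'$ shows that
the instance is always feasible.

($\Leftarrow$) If $A$ is deceptive and $C(A)\leq k$, then $U_A$ is a vertex cover,
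and $|U_A|\leq C(A)\leq k$ because $A$ changes every event in $U_A$.
\qed
\end{proof}

\section{Case Study: The Multi-cut Reduction}
\label{sec:case}

We now describe the gap in the proof of Theorem~1 in the arXiv version
of~\cite{rahmani2023deception}. Nothing above depends on this section.

Directed multi-cut asks whether deleting at most $k$ edges from a directed graph
can destroy all paths from $s_i$ to $t_i$, for every pair $(s_i,t_i)$ in a given
list. The reduction replaces each edge by a blue copy and a red copy, adds an edge
from a new start vertex to each $s_i$, and gives every edge its own event. The
allowed walks go from $s_i$ to $t_i$ along blue edges, and the deviating walks do
so using at least one red edge. Changing a red event to the event of its blue copy
costs $1$, other changes are forbidden, and the budget is $k$. The argument
asserts that changing the red events along any multi-cut is deceptive.

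Consider the path $s\to v\to t$ with the single pair $(s,t)$ and $k=1$. Either
edge is a cut, so the answer is Yes. Write $e_0$ for the new edge into $s$, and
$b_1,b_2$ and $r_1,r_2$ for the blue and red copies of the two edges. The only
allowed walk is $e_0b_1b_2$, and the deviation contains $e_0r_1r_2$. A deceptive
alteration must therefore change both red events. It costs at least $2$, so the
constructed instance has answer No. The cause is that a cut needs to contain just
\emph{one} edge of each path, whereas this itinerary forces the agent to disguise
\emph{every} red edge of each deviating walk.

\section{Conclusion}

We proved that minimum-cost sensor deception is NP-hard by reading a sensor
alteration as a graph coloring. The hardness appears with unit costs and tours of
length two, and it comes from having to use one alteration for many tours at once.
Because feasibility is itself NP-hard, the approximation algorithms proposed as
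future work in~\cite{rahmani2023deception} will need restrictions on the
instances, unless $\mathrm{P}=\mathrm{NP}$. Finding useful restrictions of this
kind is a natural next step.

\end{document}
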